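# A Short Proof of Fast Rates for Offline Q-Learning with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits two guarantees of Hao, Jiang and Qiu (2026) for offline Q-learning in finite-horizon Markov decision processes with Kullback–Leibler (KL) regularization. They show that a pessimism-free algorithm (KLQ) and a pessimistic one (KLPQ) both have sample complexity $\widetilde O(1/\epsilon)$. We give one short proof of both results. It rests on the observation that the maximum over episodes $k$ of $\sqrt k$ times the Q-error satisfies a Bellman inequality at every covered state-action pair. This controls the last iterate directly, using only a binomial tail bound and the Azuma–Hoeffding inequality. The algorithms and assumptions are unchanged. The bounds improve by logarithmic factors and, for KLQ, by a factor of the horizon.

## 1 Introduction

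In offline reinforcement learning (RL), a policy must be learned from trajectories collected in advance. Finding an $\epsilon$-optimal policy usually takes order $1/\epsilon^2$ samples, but a KL penalty toward a reference policy can reduce this to order $1/\epsilon$. Hao et al. (2026) proved that incremental Q-learning attains the faster rate, both without pessimism (KLQ) and with it (KLPQ).

Their theorems concern the last iterate, while their proof, following Shi et al. (2022), bounds the error summed over all episodes. This creates three difficulties. First, the sum must be moved from the optimal occupancy measure to the observed trajectories, reindexed by visits, and moved back. Each move uses an importance-weighted Freedman inequality. Second, unvisited pairs and inverse visit counts need their own estimates. Third, the summed bound must be converted into a last-iterate bound, which for KLQ takes a further probabilistic lemma. We therefore ask:

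> *Can the last iterate be analyzed directly, one state-action pair at a time?*

We show that it can, and that all three difficulties then disappear. Our contributions are as follows.

- We prove a pointwise Bellman inequality for $\max_k\sqrt k\,|Q_h^\star-Q_h^k|$. The main tool is that the square root of a visit count stays within a logarithmic additive error of the square root of its mean, however small that mean is.
- We deduce the KLQ theorem, reducing the polynomial factor in its sample complexity from $H^8$ to $H^7$, where $H$ is the horizon.
- We deduce the KLPQ theorem from the same inequality, with two fewer logarithmic factors.

### 1.1 Related Work

**Offline RL.** Pessimism under single-policy concentrability was analyzed by Rashidinejad et al. (2021) for value iteration and by Shi et al. (2022) for Q-learning. Both works treat the unregularized objective.

**Fast Rates in KL-Regularized Learning.** Zhao et al. (2026) and Ji et al. (2026) obtain fast offline rates for bandits. Liu (2026) obtains sharper horizon dependence for pessimistic soft value iteration in discounted MDPs, which is a different, model-based algorithm. The closest work is Hao et al. (2026), which to our knowledge contains the only earlier proof of the theorems considered here. The algorithms are theirs. So is the reduction of suboptimality to squared Q-error, through a likelihood ratio for KLQ and through pessimism for KLPQ. We keep these ideas and reprove them in one-step form. What we replace is the statistical analysis.

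**Q-Learning.** The step size, the error decomposition along visits, and the use of Azuma–Hoeffding come from Jin et al. (2018). Our Lemma B.1 is a variant of their Lemma 4.1, with $1+1/H$ in place of the constant $2$. Yang and Ma (2023) use a sharpening of this kind to propagate errors across stages in Markov games. Pathwise comparison arguments for discounted Q-learning appear in Wainwright (2019) and Peng (2026), where they give sup-norm bounds under full coverage. The square-root form of the binomial tail bound is due to Okamoto (1959).

### 1.2 Notation

Let $[n]=\{1,\dots,n\}$. For a policy $\pi$ and a function $f(s,a)$, we write $\langle\pi_h,f\rangle$ for the function $s\mapsto\sum_a\pi_h(a\mid s)f(s,a)$. Products, maxima and inequalities of functions are pointwise. The symbol $\widetilde O$ hides logarithmic factors.

## 2 Problem Setup

### 2.1 Finite-Horizon KL-Regularized MDPs

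**Markov Decision Process.** There are $S$ states, $A$ actions and $H$ stages, with initial law $\rho$, transition kernels $\mathbb P_h$, and deterministic rewards $r_h(s,a)\in[0,1]$. Put $L_h=H-h+1$ and $(\mathbb P_hf)(s,a)=\sum_{s'}\mathbb P_h(s'\mid s,a)f(s')$. The laws of $s_h$ and of $(s_h,a_h)$ under a Markov policy $\pi$ are both denoted by $d_h^\pi$.

**KL-Regularized Value Functions.** Fix $\eta>0$ and a reference policy $\pi^{\rm ref}$. The values of $\pi$, which may be $-\infty$, are given by $V_{H+1}^\pi=0$ and
$$
Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi=\langle\pi_h,Q_h^\pi\rangle-\eta^{-1}\mathrm{KL}(\pi_h\|\pi_h^{\rm ref}).\tag{1}
$$

**Regularized Bellman Optimality.** For a function $Q(s,a)$, define
$$
F_h(Q)=\eta^{-1}\log\langle\pi_h^{\rm ref},e^{\eta Q}\rangle,\qquad G_h(Q)=\pi_h^{\rm ref}\,e^{\eta(Q-F_h(Q))}.
$$
The map $F_h$ is monotone and fixes constants. Expanding the logarithm shows that, for every $\pi$,
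$$
\langle\pi_h,Q\rangle-\eta^{-1}\mathrm{KL}(\pi_h\|\pi_h^{\rm ref})=F_h(Q)-\eta^{-1}\mathrm{KL}(\pi_h\|G_h(Q)).\tag{2}
$$
The following consequence is standard (Geist et al., 2019).

**Proposition 2.1.** *Set $V_{H+1}^\star=0$, $Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star$, $V_h^\star=F_h(Q_h^\star)$ and $\pi_h^\star=G_h(Q_h^\star)$. Then $V_h^\pi\le V_h^\star=V_h^{\pi^\star}$ for every $\pi$, and $Q_h^\star,V_h^\star$ take values in $[0,L_h]$.*

### 2.2 Offline Learning and Data Coverage

**Offline Data.** We observe $K$ independent trajectories $(s_1^k,a_1^k,\dots,s_{H+1}^k)$ of a behavior policy $\mu$, together with their rewards. The sample size is $T=KH$. Let $N_h^k(s,a)$ count the visits to $(s,a)$ at stage $h$ before episode $k$. For a failure probability $\delta\in(0,1)$, put $\iota=\log(SAT/\delta)$.

**Assumption 2.2 (Single-policy concentrability).** *There is a finite $C_\eta^\star\ge1$ such that $d_h^{\pi^\star}(s,a)\le C_\eta^\star\,d_h^\mu(s,a)$ for all $h,s,a$.*

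**Learning Objective.** A policy $\pi$ is $\epsilon$-optimal if $\operatorname{SubOpt}(\pi):=\mathbb E_{s\sim\rho}[V_1^\star(s)-V_1^\pi(s)]\le\epsilon$.

## 3 Pessimism-Free KL-Regularized Q-Learning

Both algorithms maintain tables $Q_h^k$ and use the step size $\alpha_n=\frac{H+1}{H+n}$. They set
$$
V_h^k=F_h(Q_h^k),\qquad V_{H+1}^k=0,\qquad \pi_h^k=G_h(Q_h^k),
$$
and output $\widehat\pi=\pi^{K+1}$.

> **Algorithm 1 (KLQ; Hao et al., 2026).** Start from $Q^1=0$. For $k=1,\dots,K$ and each $h\in[H]$, let $(s,a)=(s_h^k,a_h^k)$ and $n=N_h^{k+1}(s,a)$, and set
> $$Q_h^{k+1}(s,a)=(1-\alpha_n)Q_h^k(s,a)+\alpha_n\big(r_h(s,a)+V_{h+1}^k(s_{h+1}^k)\big).$$
> All other entries keep their values.

**Theorem 3.1.** *Under Assumption 2.2, for every $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\operatorname{SubOpt}(\widehat\pi)\le588\,\frac{\eta\,e^{\eta H(H+1)}H^6SAC_\eta^\star}{K}\,\iota .
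$$
*Hence $T=\widetilde O(\eta e^{\eta H(H+1)}H^7SAC_\eta^\star/\epsilon)$ samples suffice for an $\epsilon$-optimal policy.*

**Remark 3.1.** If $A=1$, there is only one policy and nothing to prove. We assume $A\ge2$ from now on, so that $\iota\ge\log2$. The theorem then implies Theorem 3.1 of Hao et al. (2026), which has $H^7\iota^4(1+\log K)$ in place of $H^6\iota$.

## 4 KL-Regularized Pessimistic Q-Learning

The second algorithm subtracts the bonus $b_{h,n}=c_bL_{h+1}\iota\sqrt{H/n}$ and keeps a running maximum. Hao et al. (2026) take $c_b$ to be a sufficiently large universal constant. Here any $c_b\ge3$ is allowed.

> **Algorithm 2 (KLPQ; Hao et al., 2026).** Start from $\widetilde Q^1=Q^1=0$. With $k,h,s,a,n$ as in Algorithm 1, set
> $$\widetilde Q_h^{k+1}(s,a)=(1-\alpha_n)\widetilde Q_h^k(s,a)+\alpha_n\big(r_h(s,a)+V_{h+1}^k(s_{h+1}^k)-b_{h,n}\big),$$
> $$Q_h^{k+1}(s,a)=\max\{Q_h^k(s,a),\,\widetilde Q_h^{k+1}(s,a)\}.$$
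> All other entries keep their values.

**Theorem 4.1.** *Under Assumption 2.2, for every $\delta\in(0,1)$, the output of Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$
\operatorname{SubOpt}(\widehat\pi)\le196\,c_b^2\,\frac{\eta H^6SAC_\eta^\star}{K}\,\iota^2 .
$$
*Hence $T=\widetilde O(\eta H^7SAC_\eta^\star/\epsilon)$ samples suffice for an $\epsilon$-optimal policy.*

**Remark 4.1.** This implies Theorem 4.1 of Hao et al. (2026), which has $\iota^3(1+\log K)$ in place of $\iota^2$. Both theorems hold for all $K\ge1$ and all $\eta>0$.

## 5 Theoretical Analysis

This section outlines the argument, and the appendix gives the full proofs. For either algorithm, define
$$
\Delta_h^k=Q_h^\star-Q_h^k,\qquad v_h^k=V_h^\star-V_h^k,\qquad g_h=V_h^\star-V_h^{\widehat\pi}\ge0 .
$$
A hat stands for the superscript $K+1$. The regularizer enters only through two inequalities, for suitable constants $\gamma_h\ge1$ and all $h\in[H]$, $k\in[K+1]$:
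$$
(v_h^k)^2\le\gamma_h\big\langle\pi_h^\star,(\Delta_h^k)^2\big\rangle,\tag{V}
$$
$$
g_h\le\gamma_h\big\langle\pi_h^\star,\ \eta\widehat\Delta_h^2+\mathbb P_hg_{h+1}\big\rangle.\tag{P}
$$

The central objects are the rescaled maximal errors
$$
W_h=\max_{k\in[K+1]}\sqrt k\,|\Delta_h^k|,\qquad U_h=\max_{k\in[K+1]}\sqrt k\,|v_h^k| .
$$
Up to noise and bonus, a Q-error is an average of next-stage value errors over past visits. Averaging preserves decay at rate $1/\sqrt n$ in the number of visits, at the cost of a factor $\beta:=1+1/H$. Passing between visits and episodes costs only an additive term. With high probability, this gives
$$
W_h\le\beta\,\mathbb P_hU_{h+1}+\frac{7\lambda H^{3/2}}{\sqrt{d_h^\mu}}\qquad\text{wherever }d_h^\mu(s,a)>0,\tag{3}
$$
where $\lambda$ is a logarithmic factor. Taking $L^2(d_h^{\pi^\star})$ norms and using (V) bounds $W_h$. Since $\widehat\Delta_h^2\le W_h^2/K$, inequality (P) then gives the fast rate (Lemma B.3). It remains to check (V) and (P) for each algorithm.

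### 5.1 Analysis for KLQ

**Proof Sketch of Theorem 3.1.** Boundedness of the iterates gives $\pi_h^k\le e^{2\eta L_h}\pi_h^\star$. This yields (V) and (P) with $\gamma_h=e^{2\eta L_h}$, and these constants multiply to $e^{\eta H(H+1)}$.

### 5.2 Analysis for KLPQ

**Proof Sketch of Theorem 4.1.** The bonus dominates the noise, so $Q_h^k\le\widehat Q_h\le Q_h^{\widehat\pi}\le Q_h^\star$. This ordering yields (V) and (P) with $\gamma_h=1$.

## 6 Conclusion

The fast rates of KLQ and KLPQ both follow from the pointwise inequality (3). The two algorithms share the entire statistical analysis. Pessimism serves only to reduce the constants in (V) and (P) to one.

# Appendix

## A Proof of Proposition 2.1

Use backward induction on $h$. If $V_{h+1}^\pi\le V_{h+1}^\star$, then $Q_h^\pi\le Q_h^\star$, and (1) and (2) give $V_h^\pi\le F_h(Q_h^\star)$. For $\pi=\pi^\star$, each step is an equality. The range bounds follow because $r_h\in[0,1]$ and $F_h$ is monotone and fixes constants. ∎

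## B Supporting Lemmas

To treat the algorithms together, we use these conventions:

- For KLQ, put $\lambda=\sqrt{3\iota}$, $\widetilde Q=Q$ and $b_{h,n}=0$.
- For KLPQ, put $\lambda=c_b\iota$.

In both cases $\lambda^2\ge3\iota\ge1$ and $0\le\sqrt n\,b_{h,n}\le\lambda H^{3/2}$.

By induction on $k$, the iterates $Q_h^k$ and $V_h^k$ lie in $[0,L_h]$. Indeed, every update target is at most $L_h$, the KLQ targets are nonnegative, and the KLPQ table $Q^k$ is nondecreasing from zero. Hence
$$
|\Delta_h^k|\le L_h,\qquad|v_h^k|\le L_h.\tag{4}
$$

For a sequence $x_1,x_2,\dots$, define its running averages by $\bar x_0=0$ and $\bar x_n=(1-\alpha_n)\bar x_{n-1}+\alpha_nx_n$.

**Lemma B.1.** *For $n\ge1$, $\bar x_n$ is a convex combination of $x_1,\dots,x_n$ with deterministic weights, each at most $\alpha_n\le2H/n$. Moreover,*
$$
\sqrt n\,|\bar x_n|\le\beta\max_{i\le n}\sqrt i\,|x_i| .
$$

*Proof.* The first claim follows by induction from $\alpha_1=1$ and $(1-\alpha_n)\alpha_{n-1}=\frac{n-1}{H+n-1}\alpha_n\le\alpha_n$. For the second, call the maximum $M$. Since $(n-1)\sqrt n\le n\sqrt{n-1}$ and $H+1=H\beta$, induction gives
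$$
(H+n)\sqrt n\,|\bar x_n|\le n\sqrt{n-1}\,|\bar x_{n-1}|+(H+1)M\le(n+H)\beta M.\qquad∎
$$

Triples $(h,s,a)$ with $d_h^\mu(s,a)=0$ are almost surely never visited. Fix a triple with $p:=d_h^\mu(s,a)>0$. For the analysis only, continue the run on further independent trajectories, keeping $\iota$ fixed. Almost surely the triple is then visited in infinitely many episodes $k_1<k_2<\cdots$. Put
$$
y_i=(\mathbb P_hv_{h+1}^{k_i})(s,a),\qquad\xi_i=V_{h+1}^{k_i}(s_{h+1}^{k_i})-(\mathbb P_hV_{h+1}^{k_i})(s,a),\qquad b_i=b_{h,i}.
$$
The target of the $i$-th update equals $Q_h^\star(s,a)-y_i+\xi_i-b_i$. Therefore
$$
Q_h^\star(s,a)-\widetilde Q_h^k(s,a)=\bar y_n-\bar\xi_n+\bar b_n\qquad\text{whenever }n=N_h^k(s,a)\ge1.\tag{5}
$$

**Lemma B.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every triple with $p>0$ and all $k,n\in[K]$,*
$$
\Big|\sqrt{N_h^{k+1}(s,a)}-\sqrt{pk}\Big|\le\lambda,\tag{6}
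$$
$$
|\bar\xi_n|\le\lambda L_{h+1}\sqrt{H/n}.\tag{7}
$$

*Proof.* The count $N=N_h^{k+1}(s,a)$ is binomial with mean $m=pk$, so $\mathbb Ee^{tN}\le e^{m(e^t-1)}$ for all real $t$. Apply Markov's inequality with $e^t=x/m$. It bounds $\Pr(N\ge x)$ for $x\ge m$, and $\Pr(N\le x)$ for $0<x\le m$, by
$$
e^{x-m+x\log(m/x)}\le e^{-(\sqrt x-\sqrt m)^2},
$$
where we used $\log z\le2(\sqrt z-1)$. Take $\sqrt x=\sqrt m\pm\lambda$; the lower deviation is impossible if $\sqrt m\le\lambda$. Thus (6) fails with probability at most $2e^{-\lambda^2}$.

For (7), we use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). It states that if each martingale difference $\xi_i$ lies, given the past, in an interval of length $L>0$, then for deterministic weights $w_i$ and $t>0$,
$$
\Pr\Big(\Big|\sum_{i\le n}w_i\xi_i\Big|>t\Big)\le2\exp\Big(-\frac{2t^2}{L^2\sum_{i\le n}w_i^2}\Big).
$$
Condition on the data up to the $i$-th visit, just before the next state is drawn. This determines $V_{h+1}^{k_i}$ and $\xi_1,\dots,\xi_{i-1}$, and the next state has law $\mathbb P_h(\cdot\mid s,a)$. So the inequality applies with $L=L_{h+1}$ when $h<H$, while $\xi_i=0$ when $h=H$. By Lemma B.1, the weights of $\bar\xi_n$ satisfy $\sum_iw_i^2\le2H/n$. Thus (7) also fails with probability at most $2e^{-\lambda^2}$.

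The total failure probability is at most $4SATe^{-3\iota}=4\delta e^{-2\iota}\le\delta$. ∎

The next lemma is the core of the proof.

**Lemma B.3.** *On $\mathcal E$, suppose that $|\Delta_h^k|\le|Q_h^\star-\widetilde Q_h^k|$ for all $h\in[H]$ and $k\in[K+1]$. Then (3) holds. If Assumption 2.2, (V) and (P) also hold, then*
$$
\operatorname{SubOpt}(\widehat\pi)\le196\,\lambda^2\,\gamma_1\cdots\gamma_H\,\frac{\eta H^6SAC_\eta^\star}{K}.
$$

*Proof.* Fix a triple with $p>0$ and an index $k\in[K+1]$, and let $n=N_h^k(s,a)$. We omit the argument $(s,a)$.

For $i\le n$ we have $i=N_h^{k_i+1}$ and $k_i\le K$. So (6) and (4) give
$$
\sqrt i\,|y_i|\le\big(\sqrt{pk_i}+\lambda\big)|y_i|\le\sqrt p\;\mathbb P_hU_{h+1}+\lambda H .
$$
In (5), bound $\bar y_n$ and $\bar b_n$ by Lemma B.1, and $\bar\xi_n$ by (7). Since $\beta\le2$,
$$
\sqrt n\,|\Delta_h^k|\le\beta\sqrt p\;\mathbb P_hU_{h+1}+5\lambda H^{3/2}.
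$$
This also holds trivially for $n=0$. By (6) again, $\sqrt{pk}\le\sqrt{p(k-1)}+1\le\sqrt n+2\lambda$. Since $|\Delta_h^k|\le H$,
$$
\sqrt{pk}\,|\Delta_h^k|\le\beta\sqrt p\;\mathbb P_hU_{h+1}+7\lambda H^{3/2}.
$$
Dividing by $\sqrt p$ and maximizing over $k$ proves (3).

Let $\|\cdot\|_h$ be the $L^2(d_h^{\pi^\star})$ norm. By Assumption 2.2, inequality (3) holds on the support of $d_h^{\pi^\star}$, and $\|(d_h^\mu)^{-1/2}\|_h^2\le SAC_\eta^\star$. Jensen's inequality gives $\|\mathbb P_hU_{h+1}\|_h\le\|U_{h+1}\|_{h+1}$. Multiplying (V) by $k$ and maximizing gives $U_h^2\le\gamma_h\langle\pi_h^\star,W_h^2\rangle$. Hence the triangle inequality in (3) yields
$$
\|W_h\|_h\le\beta\sqrt{\gamma_{h+1}}\,\|W_{h+1}\|_{h+1}+7\lambda\sqrt{H^3SAC_\eta^\star},
$$
where the first term on the right is absent for $h=H$. Since $\sum_{j=0}^{H-1}\beta^j=H(\beta^H-1)\le2H$, iterating gives
$$
K\|\widehat\Delta_h\|_h^2\le\|W_h\|_h^2\le196\,\lambda^2\,\gamma_{h+1}\cdots\gamma_H\,H^5SAC_\eta^\star .
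$$
Finally, average (P) over $d_h^{\pi^\star}$ and iterate, using $g_{H+1}=0$:
$$
\operatorname{SubOpt}(\widehat\pi)\le\eta\sum_{h=1}^H\gamma_1\cdots\gamma_h\,\|\widehat\Delta_h\|_h^2 .
$$
The last two displays prove the claim. ∎

To verify (V) and (P), we need some elementary facts about Gibbs policies. Put
$$
u_h:=Q_h^{\widehat\pi}-\widehat Q_h=\widehat\Delta_h-\mathbb P_hg_{h+1}.
$$

**Lemma B.4.** *For either algorithm and all $h\in[H]$, $k\in[K+1]$,*
$$
\pi_h^k=\pi_h^\star\,e^{\eta(v_h^k-\Delta_h^k)},\qquad\langle\pi_h^k,\Delta_h^k\rangle\le v_h^k\le\langle\pi_h^\star,\Delta_h^k\rangle,\tag{8}
$$
$$
V_h^{\widehat\pi}-\widehat V_h=\langle\widehat\pi_h,u_h\rangle,\qquad g_h\le\langle\pi_h^\star,\widehat\Delta_h\rangle-\langle\widehat\pi_h,u_h\rangle.\tag{9}
$$

*Proof.* The identity in (8) follows from the definition of $G_h$. Given this identity, the two inequalities say that $\mathrm{KL}(\pi_h^k\|\pi_h^\star)\ge0$ and $\mathrm{KL}(\pi_h^\star\|\pi_h^k)\ge0$.

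By (2), $\widehat V_h=\langle\widehat\pi_h,\widehat Q_h\rangle-\eta^{-1}\mathrm{KL}(\widehat\pi_h\|\pi_h^{\rm ref})$. Subtracting this from (1) gives the identity in (9). Thus $g_h=\widehat v_h-\langle\widehat\pi_h,u_h\rangle$, and (8) gives the last inequality. ∎

## C Proof of Theorem 3.1

Let $\gamma_h=e^{2\eta L_h}$. By (4) and (8), $\pi_h^k\le\gamma_h\pi_h^\star$. The inequalities in (8) and Jensen's inequality then give (V):
$$
(v_h^k)^2\le\max\big\{\langle\pi_h^k,(\Delta_h^k)^2\rangle,\ \langle\pi_h^\star,(\Delta_h^k)^2\rangle\big\}\le\gamma_h\langle\pi_h^\star,(\Delta_h^k)^2\rangle .
$$

Next, (9) and $g_{h+1}\ge0$ give
$$
g_h\le\langle\pi_h^\star-\widehat\pi_h,\widehat\Delta_h\rangle+\gamma_h\langle\pi_h^\star,\mathbb P_hg_{h+1}\rangle .
$$
Fix $s$. Let $X=\widehat\Delta_h(s,a)$ with $a\sim\pi_h^\star(\cdot\mid s)$, let $m=\mathbb EX$, and let $f(x)=e^{\eta(\widehat v_h(s)-x)}$. By (8), $f(X)$ is the likelihood ratio $\widehat\pi_h/\pi_h^\star$, so $\mathbb Ef(X)=1$. By (4), $f$ is $\eta\gamma_h$-Lipschitz on $[-L_h,L_h]$. Hence
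$$
\langle\pi_h^\star-\widehat\pi_h,\widehat\Delta_h\rangle(s)=\mathbb E\big[(f(m)-f(X))(X-m)\big]\le\eta\gamma_h\operatorname{Var}X\le\eta\gamma_h\,\mathbb EX^2 .
$$
This proves (P).

Since $\widetilde Q=Q$, Lemma B.3 applies on $\mathcal E$. Substituting $\lambda^2=3\iota$ and $\gamma_1\cdots\gamma_H=e^{\eta H(H+1)}$ proves the theorem. ∎

## D Proof of Theorem 4.1

Work on $\mathcal E$. The tables $Q^k$, and hence the values $V^k$, are nondecreasing in $k$. So in (5), for $k\le K+1$, we have $\bar y_n\ge(\mathbb P_h\widehat v_{h+1})(s,a)$. The bonuses are nonincreasing, so (7) gives $\bar\xi_n\le b_n\le\bar b_n$. Therefore
$$
\widetilde Q_h^k\le Q_h^\star-\mathbb P_h\widehat v_{h+1}=r_h+\mathbb P_h\widehat V_{h+1}.
$$
This also holds at unvisited pairs, where the left side is zero. Since $\widehat Q_h=\max_{k\le K+1}\widetilde Q_h^k$, we obtain
$$
u_h\ge\mathbb P_h(V_{h+1}^{\widehat\pi}-\widehat V_{h+1}).
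$$
Backward induction with the identity in (9) now gives $u_h\ge0$ for all $h$. Together with $g_{h+1}\ge0$ and $Q_h^k\le\widehat Q_h$, this shows that
$$
0\le u_h\le\widehat\Delta_h\le\Delta_h^k\le Q_h^\star-\widetilde Q_h^k.\tag{10}
$$
In particular, the first hypothesis of Lemma B.3 holds.

By (8) and (10), $0\le v_h^k\le\langle\pi_h^\star,\Delta_h^k\rangle$. Jensen's inequality gives (V) with $\gamma_h=1$.

Since $\widehat v_h\ge0$, the identity in (8) gives $\widehat\pi_h\ge\pi_h^\star e^{-\eta\widehat\Delta_h}\ge\pi_h^\star(1-\eta\widehat\Delta_h)$. Insert this into (9) and use (10):
$$
g_h\le\big\langle\pi_h^\star,\ \widehat\Delta_h-u_h+\eta\widehat\Delta_hu_h\big\rangle\le\big\langle\pi_h^\star,\ \mathbb P_hg_{h+1}+\eta\widehat\Delta_h^2\big\rangle .
$$
This is (P) with $\gamma_h=1$. Lemma B.3 with $\lambda=c_b\iota$ proves the theorem. ∎
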